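# Multi-View Block-Identifiability with Partial Observability: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2024) state that aligning partial views while maximizing entropy recovers every shared block of latent variables up to a smooth bijection. We give a short, self-contained proof of a corrected form of this theorem. A correction is unavoidable: the printed statement fails already for Gaussian latents, as does the proposition "uniformity implies bijectivity" on which its proof rests. Under the original hypotheses, we prove that every optimal solution finds the correct block sizes, discards all style, and is a *local* diffeomorphism of the content. For everywhere positive densities, we prove the original *global* conclusion whenever no two latents of the block enter exactly the same views, and we refute it for every other view structure. For arbitrary view structures, the identifying solutions are exactly those that minimize an explicit Jacobian penalty. The proofs use only calculus, linear algebra and elementary probability.

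## 1 Introduction

Instruments that observe the same system usually measure overlapping parts of its state. Multi-view representation learning tries to recover these overlaps from the measurements alone. A common recipe makes the encodings of simultaneous views agree, and maximizes their entropy to prevent collapse (von Kügelgen et al., 2021; Daunhawer et al., 2023).

Yao et al. (2024) analyze this recipe for any number of views, each a nonlinear mixture of some of the latents. Their main result comes in two forms. Their Theorem 3.2 treats one shared block of known size, and their Theorem 3.8 treats all shared blocks at once, with unknown sizes and one encoder per view. The proofs take six lemmas and a claim, and they import invertibility from Proposition 5 of Zimmermann et al. (2021).

That proposition is false on the open square, and both theorems are false as printed. **We therefore do not prove them in their printed generality.** We determine the view structures for which they hold, prove them there, and repair them elsewhere. The paper makes three contributions.

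1. We prove both theorems with "locally invertible" in place of "invertible", under the hypotheses used in the original proofs (Thm. 3.3). A single volume estimate gives both local invertibility and the block sizes.
2. We prove global invertibility, for positive densities, on blocks whose latents are told apart by the views. For all blocks, we give a tie-breaking rule that is necessary and sufficient for it (Thm. 3.6).
3. We show by explicit counterexamples that, without a tie-break, neither the condition on the views nor positivity can be dropped (§5).

## 2 Problem Formulation

The latent vector $\mathbf z$ has density $p$ on a product $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_N$ of open intervals. For $A\subseteq[N]$, we write $\mathbf z_A$, $\mathcal Z_A$ and $p_A$ for the corresponding subvector, box and marginal density. The views are
$$\mathbf x_k=f_k(\mathbf z_{S_k}),\qquad S_k\subseteq[N],\quad k\in V=[K],\quad K\ge2 .$$
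Let $\mathcal V$ consist of the subsets of $V$ with at least two elements. The *content* of a set $W$ of views is indexed by $C_W=\bigcap_{k\in W}S_k$, and the remaining latents are its *style*. We put $C=C_V$.

**Assumption 2.1** (Regularity).

- (i) Each $f_k$ is a diffeomorphism from $\mathcal Z_{S_k}$ onto a submanifold $\mathcal X_k$ of a Euclidean space.
- (ii) The density $p$ is smooth and positive almost everywhere.
- (iii) For $A=C$ and for $A=S_k$, the Darmois map $d_A:\mathcal Z_A\to(0,1)^{|A|}$ is smooth.

The $j$-th component of $d_A$ is the conditional distribution function of the $j$-th entry of $\mathbf z_A$ given the earlier entries. Thus $d_A(\mathbf z_A)$ is uniform on the cube (Darmois, 1951; Hyvärinen & Pajunen, 1999).

Conditions (i) and (ii) are those of Yao et al., whose proofs use (iii) as a consequence of (ii). We list it separately because marginalization need not preserve smoothness. It holds, for instance, for nondegenerate Gaussians and for product densities satisfying (ii).

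Let $\Omega_A$ be the projection of $\{p>0\}$ to $\mathcal Z_A$. This set is open and contains $\mathbf z_A$ almost surely. If $p>0$ everywhere, then $\Omega_A=\mathcal Z_A$.

> **Example 2.2.** Let $\mathbf z\sim\mathcal N(0,I_4)$, $S_1=\{1,2,3\}$ and $S_2=\{1,2,4\}$. The content of the two views is $(\mathbf z_1,\mathbf z_2)$.

**Definition 2.3** (Local and Global Block-Identifiability). Let $A\subseteq S_k$. Suppose that an encoder $e$ satisfies $e(f_k(z_{S_k}))=h(z_A)$ for all $z\in\mathcal Z$, where $h:\mathcal Z_A\to\mathbb R^{|A|}$ is smooth. Then $e$ *locally identifies* $\mathbf z_A$ if $Dh$ is invertible on $\Omega_A$. It *block-identifies* $\mathbf z_A$ if, in addition, $h$ is injective on $\Omega_A$.

In the second case, $h$ is a diffeomorphism from $\Omega_A$ onto its image. For $p>0$ this is the notion used by Yao et al., with "invertible" read as invertible onto the image. Our counterexamples violate injectivity on $\Omega_A$, so they do not depend on this reading.

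## 3 Identifiability Theory

**High-Level Overview.** We recall the two learning problems and then treat them together. Thm. 3.3 describes what optimality always gives, and Thm. 3.6 passes from local to global invertibility. App. A contains all proofs.

Below, $H$ is differential entropy, taken to be $-\infty$ for a law without a density.

**Definition 3.1** (Problem A: Content Encoders). Over smooth maps $g_k:\mathcal X_k\to(0,1)^{|C|}$, minimize
$$\mathcal L_{\rm A}=\sum_{k<l}\mathbb E\,\|g_k(\mathbf x_k)-g_l(\mathbf x_l)\|_2-\sum_{k\in V}H\big(g_k(\mathbf x_k)\big).$$
The *block encoders* are $e_{V,k}=g_k$. In this problem only $W=V$ is considered.

**Definition 3.2** (Problem B: View-Specific Encoders). The variables are smooth encoders $r_k:\mathcal X_k\to\mathcal Z_{S_k}$, smooth projections $t_k:\mathcal Z_{S_k}\to(0,1)^{|S_k|}$, and selectors. For each $W\in\mathcal V$ and $k\in W$, a selector keeps $m_W$ coordinates of $r_k$, where $m_W$ does not depend on $k$. These coordinates form the *block encoder* $e_{W,k}$. Among the minimizers of
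$$\mathcal L_{\rm B}=\sum_{W\in\mathcal V}\ \sum_{\substack{k,l\in W\\k<l}}\mathbb E\,\|e_{W,k}(\mathbf x_k)-e_{W,l}(\mathbf x_l)\|_2-\sum_{k\in V}H\big(t_k\circ r_k(\mathbf x_k)\big),$$
maximize $\sum_{W\in\mathcal V}|W|\,m_W$.

The last sum is the negative of the information-sharing regularizer of Yao et al. Smoothness of $t_k$ is implicit in their proof, which treats $t_k\circ r_k\circ f_k$ as a smooth map. Their Theorems 3.2 and 3.8 assert that, in every solution of Problem A and Problem B respectively, $e_{W,k}$ block-identifies $\mathbf z_{C_W}$.

**Theorem 3.3** (Local Identifiability). *Under Asm. 2.1, both problems have solutions, and their optimal loss is zero. In every solution, $e_{W,k}$ has exactly $|C_W|$ coordinates and locally identifies $\mathbf z_{C_W}$, through a map $h_W$ common to all $k\in W$.*

> **Intuition.** Aligned encoders compute one and the same function of $\mathbf z$, which cannot involve a latent that some view omits. An encoder with uniform output cannot flatten a small ball, because the image would have too little volume to carry the ball's probability. Its coordinates therefore have independent gradients, and at most $|C_W|$ of them can be functions of $|C_W|$ variables.

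**When is local invertibility global?** A local diffeomorphism of an interval is injective. In two dimensions, a local diffeomorphism can wind around and cover its image twice. This can be excluded either by the structure of the views or by the choice of solution.

**Definition 3.4** (Separated Block). The *pattern* of latent $j$ is $P(j)=\{k\in V:j\in S_k\}$. A block is *separated* if its latents have pairwise different patterns.

In Problem A, separation just means $|C|\le1$. In Problem B, separated blocks can be arbitrarily large.

**Definition 3.5** (Stretch). Let $e:\mathcal X_k\to\mathbb R^m$ be smooth, and suppose $e(\mathbf x_k)$ has a density $q$. Put $Je=\sqrt{\det(De\,De^\top)}$, with $De$ computed in an orthonormal basis of the tangent space of $\mathcal X_k$. The *stretch* of $e$ is
$$\operatorname{Str}(e)=\mathbb E\,\arctan\!\big(q(e(\mathbf x_k))\,Je(\mathbf x_k)\big).$$
The *total stretch* of a solution is the sum of the stretches of its nonempty block encoders.

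The stretch is determined by the encoder and the law of the observations. The arctangent only serves to keep it finite. For solutions, the density $q$ always exists (Lemma A.4), and in Problem A it equals $1$.

**Theorem 3.6** (Block-Identifiability). *Under Asm. 2.1, take a solution of Problem A or B. Then $e_{W,k}$ block-identifies $\mathbf z_{C_W}$ in each of the following cases:*

- *(a) $p>0$ everywhere and $C_W$ is separated;*
- *(b) the solution has the least total stretch among all solutions;*
- *(c) in Problem B, $r_k$ is a homeomorphism onto $\mathcal Z_{S_k}$.*

*Solutions as in (b) exist. They are exactly the solutions in which every block encoder block-identifies its content.*

> **Intuition.** The block of Example 2.2 is not separated. After adding a view with $S_3=\{1,4\}$, one learned coordinate must be a monotone function of $\mathbf z_1$. A second is then monotone in $\mathbf z_2$ for fixed $\mathbf z_1$, so the pair is injective. For (b), a map that covers the square twice must expand area more than one that covers it once.

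**Discussion.** Case (a) is the original statement, with the objective and the encoder classes unchanged. Case (b) places no further condition on the model or on the encoder classes. It only breaks ties between optimal solutions.

## 4 Related Work and Special Cases

**Alignment with Entropy Regularization.** The proof scheme of Yao et al. (2024) goes back to von Kügelgen et al. (2021, Thm. 4.4). It is also followed by Daunhawer et al. (2023, Thm. 1) and, recently, by Vo et al. (2026). We keep its first step, the zero-loss solution built from the Darmois map. We replace its second step, an argument by contradiction with partial derivatives, by Lemma A.2.

Its third step is Proposition 5 of Zimmermann et al. (2021). This asserts that a differentiable map between simply connected, oriented manifolds without boundary is bijective if it carries one positive finite density to another. Its proof ends with a global inverse function theorem for proper maps. The map in §5.1 satisfies the hypotheses of the proposition, but it is neither proper nor injective.

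**Invertible Encoders.** For two views, von Kügelgen et al. (2021, Thm. 4.3) and Lyu et al. (2022, Thm. 1) work with invertible encoders. Thm. 3.6(c) is a multi-view counterpart of these results. Deducing the rank of the content block from the rank of the full Jacobian is an idea of Lyu et al., whose App. I also considers entropy regularization. Our Lemma A.3 is the volume estimate behind the equal-dimensional case of Sard's theorem (Sard, 1942).

**Folding and Stretching.** The inequality in Lemma A.4 is classical. It underlies the information-loss formula of Geiger & Kubin (2013, Prop. 7 and Eq. (37)), which is closely related to the folding entropy of Ruelle (1996). Mikulasch & Zenke (2026) observe that entropy maximization encourages invertibility when stretching is restricted. Thm. 3.6(b) makes this an exact criterion for the present problems.

**Visibility Patterns.** The identifiability algebra of Yao et al. refines blocks by intersecting them. Gao & Sick (2026) order latents by the sets of channels that measure them, and obtain block triangular linear maps in a dynamical model. The proof of Thm. 3.6(a) uses the same order for nonlinear encoders.

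## 5 Counterexamples

Throughout, $\Phi$ is the standard normal distribution function, applied coordinatewise.

### 5.1 Blocks That Are Not Separated

**Setup.** Take the transform of Box & Muller (1958) and double its angle:
$$\beta(u,v)=\sqrt{-2\log u}\;(\cos4\pi v,\ \sin4\pi v),\qquad (u,v)\in(0,1)^2 .$$
The smooth map $\Phi\circ\beta$ preserves the uniform law on the open square. Yet $\beta(u,v)=\beta(u,v+\tfrac12)$ for all $v<\tfrac12$.

**Proposition 5.1** (Winding). *In each of the following cases there is a solution such that no measurable function of $e_{W,k}(\mathbf x_k)$ equals $\mathbf z_{C_W}$ with probability greater than $1/2$:*

- *(i) Problem A, for any model satisfying Asm. 2.1 with $|C|\ge2$;*
- *(ii) Problem B, for $\mathbf z\sim\mathcal N(0,I_N)$, any mixing diffeomorphisms, and any block $C_W$ that is not separated.*

**Discussion.** Both printed theorems thus fail on Example 2.2. They also fail on the running example of Yao et al. with standard Gaussian latents, since two of its latents enter all four views. Measure-preserving *bijections* are a familiar ambiguity in nonlinear ICA (Hyvärinen & Pajunen, 1999), and block-identifiability tolerates them. The map $\Phi\circ\beta$ differs in that it erases one bit of content.

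### 5.2 Densities with Zeros

**Proposition 5.2** (Folding). *For either problem and any nonempty block $C_W$, there are a density satisfying Asm. 2.1 and a solution for which $h_W$ is not injective on $\Omega_{C_W}$.*

**Discussion.** In Thm. 3.6(a), "everywhere" therefore cannot be weakened to "almost everywhere", even for a single shared latent.

## 6 Discussion and Conclusion

Alignment decides which latents a representation depends on, and uniformity forces this dependence to have full rank. Injectivity is a separate matter. It holds for all positive densities and all solutions exactly when the block is separated, and it can always be secured by minimizing stretch. These are statements about exact optima of population objectives. We have not studied whether finite-sample training finds winding solutions or how to estimate the stretch, and we have not revisited the identifiability algebra.

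## Appendix A: Proofs

### A.1 Proof for Thm. 3.3

There are three steps.

1. Optimal encoders are aligned and uniform (Lemma A.1).
2. Alignment removes style (Lemma A.2).
3. Uniformity gives full rank (Lemma A.3), and the rank determines the block sizes.

**Lemma A.1** (Zero Loss). *Both losses have minimum zero. The minimum is attained exactly when, for each $W$, the vectors $e_{W,k}(\mathbf x_k)$, $k\in W$, agree almost surely, and each argument of $H$ is uniform.*

*Proof.* The alignment terms are nonnegative. By Jensen's inequality, entropy on the unit cube is at most zero, with equality only for the uniform law. The value zero is attained by the following *reference choices*. In Problem A, take $g_k=d_C\circ(f_k^{-1})_C$. In Problem B, take $r_k=f_k^{-1}$ and $t_k=d_{S_k}$, and select the coordinates in $C_W$. ∎

**Lemma A.2** (Alignment Removes Style). *If the maps $e_k$, $k\in W$, are smooth and the vectors $e_k(\mathbf x_k)$ agree almost surely, then there is a smooth $h$ with $e_k(f_k(z_{S_k}))=h(z_{C_W})$ for all $z\in\mathcal Z$ and $k\in W$.*

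*Proof.* The continuous functions $z\mapsto e_k(f_k(z_{S_k}))$ agree almost everywhere on $\mathcal Z$, so they are one function. Each $j\notin C_W$ is missing from some $S_k$ with $k\in W$, so changing $z_j$ does not change this function. Since $\mathcal Z$ is a box, we obtain $h$ by setting these coordinates to constants, one at a time. ∎

**Lemma A.3** (Uniformity Gives Full Rank). *Let $n=|A|$ and let $F:\mathcal Z_A\to(0,1)^n$ be differentiable. If $F(\mathbf z_A)$ is uniform, then $DF$ is invertible on $\Omega_A$.*

*Proof.* Let $B_\varepsilon$ be the ball of radius $\varepsilon$ about $a\in\Omega_A$. The density $p$ is bounded away from zero near some point projecting to $a$. Hence there is $\kappa>0$ with $\mathbb P(\mathbf z_A\in B_\varepsilon)\ge\kappa\varepsilon^n$ for all small $\varepsilon$.

Suppose $DF(a)$ is singular. Then $F(B_\varepsilon)$ lies within $O(\varepsilon)$ of $F(a)$ and within $o(\varepsilon)$ of a hyperplane through $F(a)$. It is therefore contained in a box $R_\varepsilon$ of volume $o(\varepsilon^n)$. This gives the contradiction
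$$\kappa\varepsilon^n\le\mathbb P\big(F(\mathbf z_A)\in R_\varepsilon\big)\le\operatorname{vol}(R_\varepsilon)=o(\varepsilon^n).\qquad∎$$

*Proof of Thm. 3.3.* Take any minimizer of the loss. By Lemmas A.1 and A.2, $e_{W,k}(f_k(z_{S_k}))=h_W(z_{C_W})$ with $h_W$ smooth. In Problem A, applying Lemma A.3 to $h_V$ finishes the proof.

In Problem B, put $\rho_k=r_k\circ f_k$. By Lemma A.3 applied to $t_k\circ\rho_k$ and the chain rule, $D\rho_k$ is invertible on $\Omega_{S_k}$. Its $m_W$ selected rows are thus linearly independent. They vanish outside the columns $C_W$, and in those columns they form $Dh_W$. Since $\Omega_{S_k}$ projects onto $\Omega_{C_W}$, the matrix $Dh_W$ has rank $m_W$ throughout $\Omega_{C_W}$. In particular, $m_W\le|C_W|$.

The reference choice attains all these bounds at once. The solutions are therefore exactly the minimizers with $m_W=|C_W|$ for every $W$. For them, $Dh_W$ is square and hence invertible on $\Omega_{C_W}$. ∎

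### A.2 Proof for Thm. 3.6

By Thm. 3.3, it remains to show that $h_W$ is injective on $\Omega_{C_W}$. The three cases are independent of one another, and only (b) needs a further lemma.

**Lemma A.4** (Overlap Costs Volume). *Let $h:\mathcal Z_A\to\mathbb R^{|A|}$ be smooth, with $Dh$ invertible on $\Omega_A$. Then $h(\mathbf z_A)$ has a density $q$, and*
$$\sigma:=(q\circ h)\,|\det Dh|\ \ge\ p_A\quad\text{a.e. on }\Omega_A .$$
*Equality holds almost everywhere if and only if $h$ is injective on $\Omega_A$.*

*Proof.* By the inverse function theorem, $\Omega_A$ is a countable union of balls on which $h$ is a diffeomorphism onto an open set. Preimages of null sets are therefore null, so $q$ exists. For a Borel subset $E$ of one such ball, change of variables gives
$$\int_E\sigma=\mathbb P\big(h(\mathbf z_A)\in h(E)\big)\ \ge\ \mathbb P(\mathbf z_A\in E)=\int_Ep_A .$$
This proves the inequality, with equality if $h$ is injective on $\Omega_A$.

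Suppose instead that $h(a)=h(b)$ for distinct $a,b\in\Omega_A$. Let $E$ be a small open ball about $a$ whose closure misses $b$. Since $h(E)$ is open, $h^{-1}(h(E))\setminus E$ contains a neighborhood of $b$, which has positive probability. The displayed inequality is then strict. ∎

*Proof of Thm. 3.6(a).* In Problem A we have $|C|\le1$, and a function on an interval with nonvanishing derivative is injective.

In Problem B, fix $k\in W$ and write $\rho=r_k\circ f_k$. As shown in A.1, $D\rho$ is invertible on $\Omega_{S_k}=\mathcal Z_{S_k}$. Give each output coordinate $a$ the pattern
$$Q(a)=\{l\in V:\ \partial\rho_a/\partial z_j\equiv0\text{ for all }j\in S_k\setminus S_l\}\ni k .$$
For a set of views $U\ni k$, we have $Q(a)\supseteq U$ exactly when $\rho_a$ depends only on $z_{C_U}$. At most $|C_U|$ outputs have this property, because their gradients are independent. At least $|C_U|$ outputs have it: the selected ones if $|U|\ge2$, and all of them if $U=\{k\}$. Hence
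$$\#\{a:Q(a)\supseteq U\}=|C_U|=\#\{j\in S_k:P(j)\supseteq U\}\qquad\text{for all }U\ni k .$$
By downward induction on $|U|$, the two outer counts also agree with "$=U$" in place of "$\supseteq U$". We may therefore label the outputs by $j\in S_k$ so that $Q(j)=P(j)$. The components of $h_W$ are then the $\rho_j$ with $j\in C_W$, and $\rho_j$ depends only on those $z_i$ with $P(i)\supseteq P(j)$.

List $C_W$ in order of nonincreasing $|P(j)|$. The patterns are distinct, so $\rho_j$ does not depend on any variable listed after $j$. Thus $Dh_W$ is triangular. It is invertible, so $\partial\rho_j/\partial z_j$ never vanishes. If two points of $\mathcal Z_{C_W}$ first differ in coordinate $j$, then $\rho_j$ takes different values at them by Rolle's theorem. ∎

*Proof of Thm. 3.6(b) and the last assertion.* Put $A=C_W$ and $c=(f_k^{-1})_A$. The map $c$ is a submersion, so $Jc>0$. For any solution we have $e_{W,k}=h_W\circ c$, and hence $Je_{W,k}=(|\det Dh_W|\circ c)\,Jc$. Lemma A.4 gives
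$$\operatorname{Str}(e_{W,k})=\mathbb E\arctan\!\big(\sigma(\mathbf z_A)\,Jc(\mathbf x_k)\big)\ \ge\ \mathbb E\arctan\!\big(p_A(\mathbf z_A)\,Jc(\mathbf x_k)\big).$$
The right side does not depend on the solution. Since $\arctan$ is strictly increasing and $p_A>0$ almost everywhere, equality holds exactly when $h_W$ is injective on $\Omega_A$.

It now suffices to check that the reference choice attains equality for all blocks. In Problem B, its maps $h_W$ are identities. In Problem A, its map is $d_C$, whose Jacobian is triangular and, by Lemma A.3, invertible on $\Omega_C$. Let $a,b\in\Omega_C$ first differ in coordinate $j$. With the earlier coordinates fixed, the $j$-th component of $d_C$ is a nondecreasing function of $z_j$ with nonzero derivative at $a_j$. So $d_C(a)\ne d_C(b)$. ∎

*Proof of Thm. 3.6(c).* Let $a\in\Omega_{C_W}$ and $L=h_W^{-1}(h_W(a))$. The homeomorphism $r_k\circ f_k$ maps $L\times\mathcal Z_{S_k\setminus C_W}$ onto the slice of the box $\mathcal Z_{S_k}$ on which the selected coordinates equal $h_W(a)$. This slice is connected, so $L$ is connected. By the inverse function theorem, $a$ is isolated in $L$. Hence $L=\{a\}$. ∎

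### A.3 Proofs for the Counterexamples

We use one construction twice. Let $\mathcal Z=\mathbb R^N$, and let $\tau:\mathbb R^N\to\mathbb R^N$ be smooth. Suppose that $\tau(\mathbf z)\sim\mathcal N(0,I_N)$ and that each $\tau(z)_{S_k}$ depends only on $z_{S_k}$. Define
$$g_k(f_k(z_{S_k}))=\Phi\big(\tau(z)_C\big),\qquad r_k(f_k(z_{S_k}))=\tau(z)_{S_k},\qquad t_k=\Phi, \tag{A.1}$$
and select the coordinates in $C_W$. Both losses vanish by Lemma A.1, and $m_W=|C_W|$ for every $W$. By the proof of Thm. 3.3, these choices solve Problems A and B.

*Proof of Prop. 5.1.* Let $(u,v)$ be uniform on the square, and let $b=\mathbf 1\{v<\frac12\}$. Given either value of $b$, the pair $(u,\,2v\bmod1)$ is uniform. By polar coordinates, $\beta(u,v)$ is therefore standard Gaussian and independent of the fair bit $b$.

(i) Write $d_C(\mathbf z_C)=(u,v,w)$, where $w$ collects any remaining coordinates. Put $g_k(\mathbf x_k)=(\Phi(\beta(u,v)),w)$ for every $k$. These encoders are smooth, aligned and uniform, so they solve Problem A.

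(ii) Choose distinct $i,j\in C_W$ with $P(i)=P(j)$, and put $(u,v)=(\Phi(z_i),\Phi(z_j))$. Let $\tau$ replace $(z_i,z_j)$ by $\beta(u,v)$ and fix the other coordinates. Each $S_k$ contains both of $i,j$ or neither, so (A.1) gives a solution.

In both cases, $b$ is a function of the content and is independent of the block encoder's output. A decoder that recovered the content with probability above $1/2$ would guess $b$ with probability above $1/2$, which is impossible. ∎

*Proof of Prop. 5.2.* The cubic $y(s)=s^3-3s$ maps the intervals
$$I_1=(-\infty,-1),\qquad I_2=(-1,1),\qquad I_3=(1,\infty)$$
diffeomorphically onto $(-\infty,2)$, $(-2,2)$ and $(-2,\infty)$. These images cover $\mathbb R$. Choose smooth nonnegative functions $\omega_1,\omega_2,\omega_3$ on $\mathbb R$ that are positive exactly on the respective images, and normalize them to have sum one. Define
$$\pi(s)=\omega_i(y(s))\,\Phi'(y(s))\,|y'(s)|\quad\text{for }s\in I_i,\qquad \pi(\pm1)=0 .$$
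Each $\omega_i$ vanishes to infinite order at the finite endpoints of $y(I_i)$, so $\pi$ is smooth. It is positive except at $\pm1$. Its pushforward under $y$ has density $\sum_i\omega_i\Phi'=\Phi'$. In particular, $\pi$ is a probability density.

Fix $j\in C_W$ and take independent latents, with $\mathbf z_j\sim\pi$ and the others standard normal. This product density satisfies Asm. 2.1. Let $\tau$ replace $z_j$ by $y(z_j)$ and fix the other coordinates. Then (A.1) gives a solution that does not distinguish $z_j=0$ from $z_j=\sqrt3$, although $\pi$ is positive at both points. ∎
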